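# Deep adaptive kernel predictors in high dimension are weight-decay networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide Bayesian networks in the feature-learning regime predict with a data-dependent kernel, which Lauditi, Bordelon and Pehlevan characterized through a min-max problem over sample-by-sample matrices. We solve this problem in high dimension, for nonlinear networks of any depth and labels that depend on finitely many input directions. The Bayesian network reduces to a noiseless, dimension-free network that minimizes the population loss with weight decay. Its activations are explicit Gaussian smoothings of the original one. For ReLU networks with a first-layer bias the smoothing disappears, and the Bayesian predictor is described by ordinary weight decay. The reduction gives the exact limiting free energy and test loss. It also shows that the kernels develop low-rank spikes that grow geometrically with the layer index, and that learning sets in discontinuously exactly when there are at least two hidden layers.

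## 1. Introduction

Lauditi, Bordelon and Pehlevan [1] identified two kernel machines that describe feature learning at infinite width. The *adaptive Neural Bayesian Kernel* (aNBK) describes the Bayesian posterior. The *adaptive Neural Tangent Kernel* (aNTK) describes the fixed points of gradient flow with weight decay. The aNBK solves a min-max problem with a non-Gaussian density in every layer. They solved this problem for linear networks and treated nonlinear networks numerically and perturbatively.

A kernel description is useful because it should make generalization computable. This raises three questions. What function does a deep aNBK learn? What is its test loss? How is it related to the weight-decay solution, which comes from a different order of limits?

We answer these questions when the input dimension $D$ is large and the sample size $P$ is larger. The answers depend on the number $L$ of hidden layers, the richness $\gamma_0$ and the inverse temperature $\beta$ through

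$$
R=(\gamma_0^2D)^{1/(L+1)},\qquad \rho_\ell=\frac{R^\ell}{D},\qquad \omega_D=\frac{\beta\gamma_0^2P}{R}. \tag{1}
$$

Our contributions are the following.

1. We prove that the aNBK action divided by $R$ converges to a weight-decay objective with decay $1/\omega_D$. The aNBK predictor is close to a near-minimizer of this objective, and its test loss is the derivative of the optimal value (Theorem 1).
2. We show that the kernel of layer $\ell$ develops an essentially finite-rank spike of size $\rho_\ell$. This is the nonlinear counterpart of the deep linear solution in [1].
3. For ReLU networks with a first-layer bias, we identify the limit with ordinary weight decay (Corollary 2). For noiseless labels we extend the solution to fixed $\gamma_0$ and $\beta$, where any $P\gg D$ of polynomial size suffices to learn (Theorem 3).
4. We prove that the learning curve is continuous for $L=1$ and has a jump for every $L\ge2$ (Corollary 4).

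### 1.1 Related works

**Adaptive kernels.** Yang et al. [2] wrote representation learning at infinite width as a sum of layerwise relative entropies, the form we use below. Large deviation principles for the kernels on a fixed dataset are studied in [3, 4]. Hanin and Jiang [5] analyze deep shaped networks perturbatively. Vaintrob and Hänni [6] study when learnability in mean-field Bayesian networks is robust to width. For one hidden layer, sample complexity bounds on multi-index targets are known [7]. To our knowledge, no exact high-dimensional solution was available for a deep nonlinear aNBK.

**Specialized neurons.** The picture of a Gaussian bulk coexisting with specialized neurons comes from statistical physics. Rubin, Seroussi and Ringel [8] derived it for two-layer networks, and van Meegen and Sompolinsky [9] found outlier neurons in ReLU networks. Baglioni et al. [10] give a two-fluid theory for one hidden layer, and name deep networks and mean-field scaling as open directions. Our proof makes this picture rigorous at every depth in mean-field scaling.

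**Weight decay and entropy.** Jacot et al. [11] formulated deep weight-decay objectives in terms of hidden representations. Bounding a Bayesian free energy from above by weight decay with Gaussian weight noise goes back to Hinton and van Camp [12]. Our main step is the matching lower bound. It is close in spirit to Eldan's decomposition of low-complexity measures [13], and its main tool is Talagrand's transport inequality [14].

## 2. Preliminaries

**Data.** Fix a sub-Gaussian pair $(z,y)\in\mathbb R^k\times\mathbb R$. An input is $x=(z,x')\in\mathbb R^D$, where $x'\sim\mathcal N(0,I_{D-k})$ is independent of $(z,y)$. The prior is rotation invariant, so the learner does not know which directions matter.

We draw $P$ training and $P$ test examples independently. The set of all $n=2P$ inputs is $\mathcal X$, and $\|u\|^2=n^{-1}\sum_{x\in\mathcal X}u(x)^2$. The losses $\mathcal L_{\rm tr}$ and $\mathcal L_{\rm te}$ are the averages of $\frac12(y-f(x))^2$ over the two samples.

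**Network.** We use the multilayer perceptron of [1] with unit prior variances. The input kernel is

$$\Phi^0(x,\tilde x)=x\cdot\tilde x/D+\iota,$$

with fixed $\iota\ge0$. A positive $\iota$ is a constant component of the inputs, or equivalently a first-layer bias. The activation $\phi$ is nonconstant and 1-Lipschitz, and $\phi'$ has bounded variation. ReLU and tanh both qualify. We write

$$\phi_\sigma(t)=\mathbb E\,\phi(t+\sigma\zeta),\qquad \zeta\sim\mathcal N(0,1).$$

**The aNBK.** A *configuration* is a sequence of laws $\pi_1,\dots,\pi_L$ of preactivations $h\in\mathbb R^{\mathcal X}$. It defines the kernels $\Phi^\ell=\mathbb E_{\pi_\ell}\phi(h)\phi(h)^\top$, the entropies $\kappa_\ell=\mathrm{KL}(\pi_\ell\,\|\,\mathcal N(0,\Phi^{\ell-1}))$, and the action and predictor

$$
S=\sum_{\ell=1}^L\kappa_\ell+\frac{\gamma_0^2}{2}\,y^\top(\Phi^L_{\rm tr}+I/\beta)^{-1}y,\qquad
f(x)=\Phi^L_{\rm tr}(x)^\top(\Phi^L_{\rm tr}+I/\beta)^{-1}y. \tag{2}
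$$

Here the subscript restricts to training inputs. The infimum $S_\star$ of $S$ is the value of the min-max problem of [1] (Appendix A.1). Our results hold for all configurations with $S\le S_\star+o(R)$, which we call *optimal*. They therefore cover every global solution of the min-max problem.

**Regime.** Throughout, $L$ is fixed, $D\to\infty$, and

$$
P/D\to\infty,\qquad D^{-1/2}\ll\gamma_0\ll D^{1/(2L)}. \tag{3}
$$

The second condition is equivalent to $R\to\infty$ and $\rho_L\to0$. It includes every fixed $\gamma_0>0$. "With high probability" means with probability tending to one.

## 3. High-dimensional limit of the adaptive kernel predictor

### 3.1 The limit network

Each layer of the limit has a set of admissible biases $B_\ell$ and a noise level $\sigma_{\ell-1}$. Set $\sigma_0=1$. Set $B_1=\mathbb R$ if $\iota>0$, and $B_1=\{0\}$ otherwise. Recursively,

$$
\sigma_\ell^2=\inf_{b\in B_\ell}\operatorname{Var}\phi(b+\sigma_{\ell-1}\zeta),\qquad
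B_{\ell+1}=\begin{cases}\{0\}&\text{if }B_\ell=\{0\}\text{ and }\phi_{\sigma_{\ell-1}}(0)=0,\\ \mathbb R&\text{otherwise.}\end{cases} \tag{4}
$$

| Network | $B_1$ | $B_\ell,\ \ell\ge2$ | $\sigma_1^2$ | $\sigma_\ell^2,\ \ell\ge2$ |
|---|---|---|---|---|
| tanh, $\iota=0$ | $\{0\}$ | $\{0\}$ | $\mathbb E\tanh^2\zeta$ | $\mathbb E\tanh^2(\sigma_{\ell-1}\zeta)$ |
| ReLU, $\iota=0$ | $\{0\}$ | $\mathbb R$ | $\frac12-\frac1{2\pi}$ | $0$ |
| tanh or ReLU, $\iota>0$ | $\mathbb R$ | $\mathbb R$ | $0$ | $0$ |

*Table 1. Biases and noise levels of the limit network.*

A *limit network* $\theta$ takes an input $\xi$ consisting of $z$ and finitely many independent standard Gaussian coordinates. Its layers have arbitrary finite widths, and

$$
\psi^1_i=\sqrt{\nu^1_i}\,\phi_{\sqrt{s_i}}(m^1_i\cdot\xi+b^1_i),\qquad
\psi^\ell_i=\sqrt{\nu^\ell_i}\,\phi_{\sigma_{\ell-1}}(m^\ell_i\cdot\psi^{\ell-1}+b^\ell_i),\qquad
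f_\theta=v\cdot\psi^L+b .
$$

The biases satisfy $b_i^\ell\in B_\ell$ and $b\in B_{L+1}$. The mass $\nu^\ell_i>0$ is the multiplicity of a neuron, and $s_i>0$ is a trainable noise variance in the first layer. The cost and population loss are

$$
\mathcal C(\theta)=\frac12\sum_{\ell,i}\nu_i^\ell|m_i^\ell|^2+\frac12|v|^2+\frac12\sum_i\nu_i^1(s_i-1-\log s_i),\qquad
\mathcal L(\theta)=\frac12\mathbb E\,(y-f_\theta(\xi))^2 .
$$

The limiting free energy is

$$
\mathcal E(\omega)=\inf_\theta\{\mathcal C(\theta)+\omega\mathcal L(\theta)\}. \tag{5}
$$

It does not involve $D$, $P$, $\gamma_0$ or $\beta$. It is concave, so it is differentiable outside a countable set.

### 3.2 aNBK

Let $Q$ be the orthogonal projection of $\mathbb R^{\mathcal X}$ that removes constants. Let $\lambda^\ell_1\ge\lambda^\ell_2\ge\dots$ be the eigenvalues of $Q\Phi^\ell Q/n$.

**Theorem 1.** *Assume (3) and $\omega_D\to\omega\in(0,\infty)$. For every $\varepsilon>0$, with high probability, all optimal configurations satisfy the following.*

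1. ***Action.*** *$|S_\star/R-\mathcal E(\omega)|\le\varepsilon$.*

2. ***Predictor.*** *There are a limit network $\theta$ and a matrix $U$ with orthonormal columns, the first $k$ of which select $z$, such that*
$$
\mathcal C(\theta)+\omega\mathcal L(\theta)\le\mathcal E(\omega)+\varepsilon,\qquad \|f-f_\theta(U^\top x)\|\le\varepsilon .
$$
*The training and test losses lie in $[\mathcal E'(\omega+)-\varepsilon,\ \mathcal E'(\omega-)+\varepsilon]$.*

3. ***Kernels.*** *For a constant $C$ and all $\ell,i$,*
$$\lambda_i^\ell\le C\,(1/D+\rho_\ell/i).$$
*If $\mathcal E'(\omega-)<\frac12\operatorname{Var}y$, then $\lambda_1^\ell\ge\rho_\ell/C$ in every layer. If $B_{L+1}=\{0\}$, then also $\|\Phi^\ell/\rho_\ell-K^\ell\|_{\rm op}\le\varepsilon n$, where $K^\ell$ is the Gram matrix of the vectors $\psi^\ell(U^\top x)$.*

Thus the exact learning curve is $\mathcal L_{\rm te}\to\mathcal E'(\omega)$. The eigenvalues of the centered lazy kernels are $O(1/D)$, so each layer amplifies the learned directions by a factor of order $R$. At fixed $\gamma_0$ the spike in layer $\ell$ has size $D^{-1+\ell/(L+1)}$. This agrees with the observation in [1] that the last layer aligns most strongly with the labels.

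*Derivation sketch.* Every layer has an entropy budget of order $R$. By the transport inequality, its features are a constant, plus a bulk of small operator norm, plus a part of trace $O(\rho_\ell)$. The last part has boundedly many important directions. We condition a neuron of the next layer on its weights in those directions. Because $R\to\infty$, the entropy of these weights is at least their weight-decay cost to leading order. The remaining weights act as Gaussian noise and smooth the activation.

The input kernel has a flat spectrum, so the first layer needs a different argument. There we average over the irrelevant input coordinates. A Gaussian mixture shows that the resulting lower bound is attained. Complete proofs are in Appendices B–D.

## 4. Infinitely wide deep ReLU networks

For ReLU the limit takes a familiar form. Let $f_W$ be an ordinary ReLU network on $\mathbb R^k$ with $L$ hidden layers, weight matrices $W^1,\dots,W^{L+1}$, and biases.

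**Corollary 2.** *If $\phi$ is ReLU and $\iota>0$, then*

$$
\mathcal E(\omega)=\inf_{\text{widths, weights, biases}}\Big\{\frac12\sum_{\ell=1}^{L+1}\|W^\ell\|_F^2+\frac\omega2\,\mathbb E\,(y-f_W(z))^2\Big\}. \tag{6}
$$

The Bayesian network at positive temperature is therefore governed by weight decay, the objective behind the aNTK. The temperature only sets the strength of the decay.

At fixed $\beta$ we have $\omega_D=\beta R^LP/D\to\infty$. Let $\mathcal E(\infty)=\sup_\omega\mathcal E(\omega)$. This is the least cost at which the labels can be approximated arbitrarily well. It is finite, for example, when $y$ is the output of any finite ReLU network on $z$ with at most $L$ hidden layers.

**Theorem 3.** *Let $\phi$ be ReLU, $\iota>0$ and $\mathcal E(\infty)<\infty$. Assume (3), $\omega_D\to\infty$ and $\rho_L\log P\to0$. Then, in probability and for all optimal configurations,*

$$
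S_\star/R\to\mathcal E(\infty),\qquad \mathcal L_{\rm te}\to0 .
$$

*For every $\varepsilon>0$, with high probability $f$ is within $\varepsilon$ of a limit network with cost at most $\mathcal E(\infty)+\varepsilon$ and loss at most $\varepsilon$.*

The scaling assumptions hold for all fixed $\gamma_0,\beta>0$ and $D\ll P\le D^{O(1)}$. By comparison, on spherical inputs a fixed rotation-invariant kernel learns at most the affine part of the target when $P\le D^{2-c}$ [15].

## 5. Learning curves and depth

Let $\mathcal L_0=\min_{b\in B_{L+1}}\frac12\mathbb E(y-b)^2$ be the loss of the best admissible constant.

**Corollary 4.** *Suppose that some limit network has loss below $\mathcal L_0$. Then there is $\omega_c\in(0,\infty)$ such that $\mathcal E'=\mathcal L_0$ for $\omega<\omega_c$ and $\mathcal E'<\mathcal L_0$ for $\omega>\omega_c$. Moreover:*

1. *If $L=1$, then $\mathcal E'$ exists everywhere and is continuous.*
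2. *If $L\ge2$, then $\mathcal E'(\omega_c+)<\mathcal L_0$, so the test loss jumps at $\omega_c$.*
3. *If $\iota>0$ and $\phi$ is not affine, then $\mathcal E'(\omega\pm)$ tends to the Bayes loss $\frac12\mathbb E\operatorname{Var}(y\mid z)$ as $\omega\to\infty$.*

In the original variables, learning begins at

$$
\beta P\sim\omega_c\,D^{1/(L+1)}\gamma_0^{-2L/(L+1)}.
$$

Depth changes both the exponent of the threshold and the order of the transition.

## 6. Discussion

The deep aNBK couples $2L$ matrices whose size grows with the dataset. In the regime (3), its action, predictor and test loss are determined by the single dimension-free problem (5). The unspecialized neurons enter only through (4): they supply biases, and they inject noise into the next layer.

The results concern global minimizers, and do not show that Langevin dynamics or gradient flow finds them. For noisy labels the temperature must scale so that $\omega_D$ stays bounded, and the sample size then enters only through $\beta P$. The proportional regime $P\asymp D$ remains open. So does the boundary $\gamma_0\asymp D^{-1/2}$, where the lazy part of the kernel is as large as the spikes.

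## Appendix A. Tools

### A.1 The min-max problem

Let $\mathcal Z_\ell=\mathbb E_{h\sim\mathcal N(0,\Phi^{\ell-1})}\exp(-\frac12\phi(h)^\top\hat\Phi^\ell\phi(h))$. In each hidden layer, the inner maximization of [1] is

$$\sup_{\hat\Phi^\ell}\{-\tfrac12\operatorname{Tr}\Phi^\ell\hat\Phi^\ell-\ln\mathcal Z_\ell\}.$$

By the Gibbs variational principle and convex duality, this is the lower semicontinuous hull of $\Phi^\ell\mapsto\inf\{\kappa_\ell:\mathbb E_{\pi_\ell}\phi(h)\phi(h)^\top=\Phi^\ell\}$.

Write $h=(\Phi^{\ell-1})^{1/2}w$. For a fixed law of $w$ with finite relative entropy to the standard Gaussian, $\Phi^\ell$ is continuous in $\Phi^{\ell-1}$, and $\kappa_\ell$ is at most that relative entropy. We can therefore approximate the layers one at a time, starting from the last. Every chain of kernels with finite min-max action is then a limit of configurations with no larger limiting action. So the two problems have the same value, and min-max solutions are limits of optimal configurations.

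Restricting a configuration to the training inputs cannot increase $\kappa_\ell$. Extending it by the Gaussian conditional law leaves $\kappa_\ell$ unchanged. Hence $S_\star$ does not depend on the test inputs.

### A.2 Feature maps and Gaussian inequalities

For a map $\varphi$ from $\mathcal X$ to a Hilbert space, put

$$
\|\varphi\|_{\rm HS}^2=\frac1n\sum_x|\varphi(x)|^2,\qquad \|\varphi\|_{\rm op}=\sup_{|a|\le1}\|a\cdot\varphi\|\le\|\varphi\|_{\rm HS}.
$$

Let $\varphi_0(x)=(x/\sqrt D,\sqrt\iota)$. Let $\varphi_\ell(x)=\phi(h(x))$, viewed in $L^2$ of the probability space of layer $\ell$. We enlarge these spaces when convenient. The Gram matrix of $\varphi_\ell$ is $\Phi^\ell$. By the variational form of ridge regression, $f=a\cdot\varphi_L$ and

$$
S=\sum_\ell\kappa_\ell+\frac{\gamma_0^2}2|a|^2+R\omega_D\mathcal L_{\rm tr}(a\cdot\varphi_L), \tag{7}
$$

where $a$ minimizes the right side. Note that $\gamma_0^2=R\rho_L$.

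Let $\mathcal H$ be any finite-dimensional space containing the vectors $\varphi_{\ell-1}(x)$. Reweight a standard Gaussian $w\in\mathcal H$ by the density of $\pi_\ell$ with respect to $\mathcal N(0,\Phi^{\ell-1})$, evaluated at $w\cdot\varphi_{\ell-1}$. Then $h(x)=w\cdot\varphi_{\ell-1}(x)$ has law $\pi_\ell$, and the law of $w$ has relative entropy $\kappa_\ell$. We call $w$ the *weights* of layer $\ell$.

**Lemma 5.** *Let the law of $w$ have relative entropy $\kappa$ with respect to $\mathcal N(0,I)$. Let $\Pi$ be an orthogonal projection of rank $d$, and let $0<\delta<1$.*

*(a) There is a standard Gaussian $G$, independent of $\Pi w$, with $\mathbb E|\Pi^\perp(w-G)|^2\le2\kappa$.*

*(b) $\frac{1-\delta}2\,\mathbb E|\Pi w|^2\le\kappa+\frac d2\log\frac1\delta$.*

*(c) Let $w\in\mathbb R^D$ and $s=|\Pi^\perp w|^2/D$. For $D$ large in terms of $d$ and $\delta$,*
$$
\tfrac{1-\delta}2\,\mathbb E\big[|\Pi w|^2+D(s-1-\log s)\big]\le\kappa+C_{d,\delta}.
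$$

*Proof.* Talagrand's inequality [14] states that $W_2^2(p,\mathcal N(0,I))\le2\,\mathrm{KL}(p\|\mathcal N(0,I))$. Apply it to the conditional law of $\Pi^\perp w$ given $\Pi w$, and use the chain rule for relative entropy. Completing the coupling with an independent Gaussian in the range of $\Pi$ gives (a).

For (b) and (c), use $\mathbb EF(w)\le\kappa+\log\mathbb Ee^{F(G)}$. Part (b) is a Gaussian integral. For (c), put $J(s)=s-1-\log s$. Under the Gaussian law, $s$ is independent of $\Pi G$ and has density proportional to $s^{-d/2-1}e^{-DJ(s)/2}$. Laplace's method gives $\mathbb Ee^{(1-\delta)DJ(s)/2}\to\delta^{-1/2}$. ∎

We will also use $(\sqrt s-1)^2\le s-1-\log s$.

**Lemma 6.** *Let $g$ be a feature map with $|g(x)|=\tau$ for all $x$. Let $t$ be a random function independent of a standard Gaussian $G$. Then the feature map*
$$r(x)=\phi(t(x)+g(x)\cdot G)-\phi_\tau(t(x))$$
*satisfies $\|r\|_{\rm op}\le\|g\|_{\rm op}$. The same holds with the population measure in place of $\mathcal X$.*

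*Proof.* Let $\|u\|\le1$. Given $t$, the variable $n^{-1}\sum_xu(x)r(x)$ is centered and is $\|g\|_{\rm op}$-Lipschitz in $G$. By the Gaussian Poincaré inequality, its second moment is at most $\|g\|_{\rm op}^2$. The supremum of these second moments over $u$ is $\|r\|_{\rm op}^2$. ∎

### A.3 Uniform laws of large numbers

Write $\bar x=(x,1)$ and

$$\mathcal G=\{x\mapsto\mathbf 1\{u\cdot\bar x\ge0\}\,v\cdot\bar x:\ u,v\in\mathbb R^{D+1},\ |v|\le1\}.$$

**Lemma 7.** *If $P/D\to\infty$, the following hold for the empirical norm of the training sample, the test sample, or their union.*

*(a) With high probability, $\sup_{|v|=1}\|v\cdot x\|\le C$ and $\big\||x|/\sqrt D-1\big\|^2\le C/D$. The same bounds hold in the population norm.*

*(b) Fix $d$ and $M$. Then $\|y-F(U^\top x)\|-\|y-F(U^\top x)\|_{L^2}\to0$ in probability, uniformly over $U$ with at most $d$ orthonormal columns and $M$-Lipschitz $F$ with $|F(0)|\le M$.*

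*(c) The empirical and population inner products of pairs in $\mathcal G$ differ by $o(1)$, uniformly and in probability.*

*Proof.* (a) For a fixed unit vector $v$, the variable $(v\cdot x)^2$ is uniformly subexponential. Bernstein's inequality and a net of size $e^{O(D)}$ give the first bound. The variable $(|x|-\sqrt D)^2$ has bounded second moment, so Chebyshev's inequality gives the second.

(b) For fixed $U$ and $F$, Bernstein's inequality bounds any fixed deviation with probability $1-2e^{-cP}$. By (a), both norms are Lipschitz in $U$, with a constant independent of $D$. A net of size $e^{O(D)}$ gives uniformity in $U$ for each fixed $F$. The same holds with $y$ deleted.

Apply this to $F(t)=(|t|-T)_+$. For large $T$, both norms of $(|U^\top x|-T)_+$ are then uniformly small. We may therefore compose any $F$ with the projection onto the ball of radius $T$, at small cost. These compositions form a compact set in the uniform norm, and a finite net completes the proof.

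(c) By the same tail bound, we may clip $v\cdot\bar x$ at a large fixed level. The products of clipped functions are products of four bounded VC-subgraph classes of index $O(D)$. Their uniform entropy at scale $\eta$ is $O(D\log(C/\eta))$. The entropy maximal inequality [16, Theorems 2.6.7 and 2.14.1] then bounds the expected uniform deviation by $O(\sqrt{D/P})$. ∎

## Appendix B. From Bayesian networks to limit networks

**Proposition 8.** *Assume (3) and fix $C_0$. There is a constant $C$ such that, for every integer $j\ge2$ and $\delta=1/j$, the following holds with high probability. For every configuration with*

$$
\mathcal A:=\sum_\ell\kappa_\ell+\frac{\gamma_0^2}{2}|a|^2\le C_0R,
$$

*there are a limit network $\theta$ and a matrix $U$ as in Theorem 1, with at most $k+j$ columns, such that*

$$
\mathcal C(\theta)\le\mathcal A/R+C\delta,\qquad \|f-f_\theta(U^\top x)\|^2\le C\delta .
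$$

We work on the events of Lemma 7 and take $D$ large in terms of $j$. Constants $C$ do not depend on $j$. We prove two statements by induction on $\ell$.

**(I$_\ell$)** There is a decomposition $\varphi_\ell(x)=c_\ell+g_\ell(x)+e_\ell(x)$ such that

$$
|g_\ell(x)|=\tau_\ell\ge\sigma_\ell\ \text{ for all }x,\qquad \|g_\ell\|^2_{\rm op}\le C/D,\qquad \|e_\ell\|_{\rm HS}^2\le C\rho_\ell .
$$

If $B_{\ell+1}=\{0\}$, then $c_\ell=0$ and $\tau_\ell=\sigma_\ell$.

**(II$_\ell$)** The first $\ell$ layers of $\theta$ have been chosen, and layer $\ell$ costs at most $\kappa_\ell/R+C\delta$. There is a linear contraction $A_\ell$ with

$$
\|\varphi_\ell-\sqrt{\rho_\ell}\,A_\ell\psi^\ell\|_{\rm op}^2\le C\delta\rho_\ell ,
$$

where $\psi^\ell$ is evaluated at $U^\top x$. If $B_\ell=\{0\}$, then $A_\ell$ is an isometry.

### B.1 The first layer

Write $h(x)=b+w\cdot x/\sqrt D$, with $b\in B_1$. By Lemma 5(a), $w=G+V$, where $G$ is standard Gaussian and independent of $b$, and $\mathbb E|V|^2\le2\kappa_1$. Set

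$$
c_1=\phi_1(b),\qquad g_1(x)=\phi(b+G\cdot x/|x|)-\phi_1(b).
$$

The squared norm of $g_1(x)$ is $\mathbb E\operatorname{Var}(\phi(b+\zeta)\mid b)\ge\sigma_1^2$, for every $x$. Lemma 7(a) gives $\|x/|x|\|^2_{\rm op}\le C/D$, so $\|g_1\|_{\rm op}^2\le C/D$ by Lemma 6. The remainder $e_1(x)$ is bounded pointwise by

$$
\frac{|V\cdot x|}{\sqrt D}+\frac{|G\cdot x|}{|x|}\,\Big|\frac{|x|}{\sqrt D}-1\Big|.
$$

Hence $\|e_1\|^2_{\rm HS}\le C(\kappa_1+1)/D\le C\rho_1$. The case $B_2=\{0\}$ follows from (4). This proves (I$_1$).

Let $U$ be an orthonormal basis of the span of the first $k$ coordinate vectors and the top $j$ eigenvectors of $\mathbb EVV^\top$, beginning with those coordinate vectors. Put $\Pi=UU^\top$ and $w_\perp=\Pi^\perp w$. Then

$$
\|\mathbb E\,w_\perp w_\perp^\top\|_{\rm op}\le2+4\delta\kappa_1\le C\delta R . \tag{8}
$$

Let $m=\Pi w/\sqrt D$ and $s=|w_\perp|^2/D$. Lemma 5(c) gives

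$$
\frac1{2\rho_1}\mathbb E\big[|m|^2+s-1-\log s\big]\le\kappa_1/R+C\delta . \tag{9}
$$

Let $\alpha$ be a random variable on the probability space of the layer with $\mathbb E\alpha^2\le1$. For $x\in\mathbb R^D$ define

$$
F(x)=\mathbb E\big[\alpha\,\{\phi(h(x))-\phi_{\sqrt s}(b+m\cdot x)\}\big].
$$

We claim that $\|F\|^2\le C\delta\rho_1$.

*Population bound.* For a fresh input, $\Pi^\perp x$ is standard Gaussian and independent of $\Pi x$. Given $\Pi x$, the function $F$ has mean zero. Its gradient in $\Pi^\perp x$ is $D^{-1/2}\mathbb E[\alpha\phi'(h(x))w_\perp]$. By (8) and the Poincaré inequality, $\|F\|_{L^2}^2\le C\delta\rho_1$.

*Transfer to the sample.* Write $F=F_1+F_2$, where

$$
F_1(x)=\mathbb E\big[\alpha\{\phi(b+G\cdot x/\sqrt D)-\phi_1(b)\}\big].
$$

This differs from $\mathbb E[\alpha g_1(x)]$ by at most $||x|/\sqrt D-1|$. So its empirical and population norms are both at most $C/\sqrt D$. With an independent $\zeta$, the other part is

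$$
F_2(x)=\mathbb E\big[\alpha\{\phi(h(x))-\phi(b+G\cdot x/\sqrt D)\}\big]
-\mathbb E\big[\alpha\{\phi(b+m\cdot x+\sqrt s\,\zeta)-\phi(b+\zeta)\}\big].
$$

For affine functions $l_0,l_1$,

$$\phi(l_1)-\phi(l_0)=(l_1-l_0)\int_0^1\phi'\big(l_0+t(l_1-l_0)\big)\,dt.$$

The right-continuous version of $\phi'$ is a constant plus a mixture of half-line indicators with finite total variation. So $F_2$ is a signed mixture of elements of $\mathcal G$. By Cauchy–Schwarz and (9), its total variation is at most

$$
C\,\mathbb E\big[|\alpha|\,(|V|/\sqrt D+|m|+|\sqrt s-1|)\big]\le C\sqrt{\rho_1}.
$$

Lemma 7(c) gives $\|F_2\|^2\le\|F_2\|_{L^2}^2+o(\rho_1)$, uniformly over configurations and $\alpha$. The claim follows from the triangle inequality. Taking the supremum over $\alpha$,

$$\|\varphi_1-\phi_{\sqrt s}(b+m\cdot x)\|_{\rm op}^2\le C\delta\rho_1.$$

*Finitely many neurons.* Replace $(b,m,s)$ by its conditional expectation on a finite partition. A fine enough partition changes the features on $\mathcal X$ as little as we wish, and (9) is preserved by convexity.

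Each cell, of probability $p_i$, becomes a neuron with mass $\nu^1_i=p_i/\rho_1$ and weights $U^\top m$. Let $A_1$ send the $i$th basis vector to the indicator of that cell divided by $\sqrt{p_i}$. This is an isometry, and (II$_1$) follows.

### B.2 The deeper layers

Assume (I$_\ell$) and (II$_\ell$) for some $1\le\ell<L$, and drop the subscript $\ell$ from $\varphi,c,g,e,\tau,A$. Represent layer $\ell+1$ by weights $w$ in a finite-dimensional space containing $c$, all $g(x)$ and $e(x)$, and the range of $A$.

Let $\Pi$ project onto the span of $c$ and the top $j$ eigenvectors of $n^{-1}\sum_xe(x)e(x)^\top$. The trace bound on $e$ and Lemma 5(b) give

$$
\|\Pi^\perp e\|_{\rm op}^2\le C\delta\rho_\ell,\qquad \tfrac12\mathbb E|\Pi w|^2\le\kappa_{\ell+1}+C\delta R. \tag{10}
$$

Take $G$ from Lemma 5(a). Then

$$
h(x)=\varphi(x)\cdot\Pi w+g(x)\cdot G+\Delta(x),
$$

where

$$
\Delta=(g+e)\cdot\Pi^\perp(w-G)+e\cdot\Pi^\perp G-g\cdot\Pi G .
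$$

Since $\ell\ge1$ and $R\to\infty$,

$$
\mathbb E\|\Delta\|^2\le C\Big[\Big(\frac1D+\delta\rho_\ell\Big)R+\rho_\ell+\frac{j+1}{D}\Big]\le C\delta\rho_{\ell+1}. \tag{11}
$$

*Proof of (I$_{\ell+1}$).* The variable $b'=c\cdot\Pi w$ lies in $B_{\ell+1}$ and is independent of $G$. Set

$$
c_{\ell+1}=\phi_\tau(b'),\qquad g_{\ell+1}(x)=\phi(b'+g(x)\cdot G)-\phi_\tau(b').
$$

Lemma 6 bounds $\|g_{\ell+1}\|_{\rm op}$. The remainder is bounded pointwise by $|(g+e)\cdot\Pi w|+|\Delta|$. By (10) and (11), $\|e_{\ell+1}\|^2_{\rm HS}\le C\rho_{\ell+1}$.

The squared norm of $g_{\ell+1}(x)$ is $\mathbb E\operatorname{Var}(\phi(b'+\tau\zeta)\mid b')$, which does not depend on $x$. If $B_{\ell+1}=\{0\}$, it equals $\sigma_{\ell+1}^2$, and $c_{\ell+1}=\phi_{\sigma_\ell}(0)$. Otherwise, split $\tau\zeta$ into independent Gaussians of variances $\sigma_\ell^2$ and $\tau^2-\sigma_\ell^2$. Conditioning on the second shows that the variance is at least $\sigma_{\ell+1}^2$. Together with (4), this proves (I$_{\ell+1}$).

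*Proof of (II$_{\ell+1}$).* By (11) and Lemma 6,

$$
\|\varphi_{\ell+1}-\phi_\tau(\varphi\cdot\Pi w)\|_{\rm op}^2\le C\delta\rho_{\ell+1}. \tag{12}
$$

Put $m=\sqrt{\rho_\ell}\,A^\top\Pi w$. By (II$_\ell$) and (10),

$$
\mathbb E\|\varphi\cdot\Pi w-m\cdot\psi^\ell\|^2\le C\delta\rho_{\ell+1},\qquad
\frac{\mathbb E|m|^2}{2\rho_{\ell+1}}\le\frac{\kappa_{\ell+1}}R+C\delta .
$$

Let $b\sim\mathcal N(0,\tau^2-\sigma_\ell^2)$ be independent of $m$. Then $b\in B_{\ell+1}$, and

$$
\phi_\tau(m\cdot\psi^\ell)=\mathbb E\big[\phi_{\sigma_\ell}(m\cdot\psi^\ell+b)\mid m\big].
$$

Discretize $(m,b)$ as in B.1, using cells of probabilities $p_i$, and set $\nu_i^{\ell+1}=p_i/\rho_{\ell+1}$. Let $A_{\ell+1}$ send the $i$th basis vector to $\mathbb E[\mathbf 1_i\mid m]/\sqrt{p_i}$. This is a contraction, and it is an isometry when $b=0$. Statement (II$_{\ell+1}$) follows.

### B.3 The readout

Take $v=\sqrt{\rho_L}\,A_L^\top a$ and output bias zero. Then $\frac12|v|^2\le\gamma_0^2|a|^2/(2R)$, and

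$$\|f-v\cdot\psi^L\|^2\le C\delta\rho_L|a|^2\le C\delta.$$

Adding the costs of the layers proves Proposition 8. ∎

## Appendix C. From limit networks to Bayesian networks

**Proposition 9.** *Assume (3) and $\omega_D\to\omega<\infty$. For every limit network $\theta$ and every $\varepsilon>0$, with high probability,*
$$S_\star/R\le\mathcal C(\theta)+\omega\mathcal L(\theta)+\varepsilon.$$

*Proof.* We make every layer a finite mixture of Gaussian neuron types. Each neuron of $\theta$ in layer $\ell$ gives an *active* type of probability $\rho_\ell\nu_i^\ell$, which tends to zero. We add two *idle* types with $m=0$, and with $s=1$ in the first layer. One has bias $b_*^\ell\in B_\ell$ and a small fixed probability $\eta$. The other has bias $b^\ell_\circ\in B_\ell$ and all the remaining probability.

*Choice of the idle types.* Put $\tilde\sigma_0=1$ and

$$
\tilde\sigma_\ell^2=(1-\eta)\operatorname{Var}\phi(b_\circ^\ell+\tilde\sigma_{\ell-1}\zeta)+\eta\operatorname{Var}\phi(b_*^\ell+\tilde\sigma_{\ell-1}\zeta).
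$$

Choose $b_\circ^\ell$ to nearly attain the infimum in (4). Whenever $B_{\ell+1}=\mathbb R$, choose $b_*^\ell$ so that $d_\ell:=\phi_{\tilde\sigma_{\ell-1}}(b_*^\ell)\ne0$. If $B_\ell=\{0\}$, this holds by (4). If $B_\ell=\mathbb R$, it is possible because a Gaussian smoothing of $\phi$ is not identically zero.

The standard deviation of $\phi(b+\sigma\zeta)$ is at most $\sigma$ and is 1-Lipschitz in $\sigma$, uniformly in $b$. So we can make every $\tilde\sigma_\ell$ arbitrarily close to $\sigma_\ell$. The function $\tilde f_\theta$ obtained by using $\tilde\sigma_\ell$ in $\theta$ is then arbitrarily close to $f_\theta$ in the uniform norm. All these choices are independent of $D$.

*First layer.* For type $i$, take $w\sim\mathcal N(\sqrt D\,m_i^1,s_iI_D)$, where $m_i^1$ is padded with zeros. If $\iota>0$, give the constant coordinate an independent weight $\mathcal N(b_i^1/\sqrt\iota,R^{-2})$. By convexity of relative entropy,

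$$
\kappa_1\le\frac R2\sum_i\nu_i^1\big(|m_i^1|^2+s_i-1-\log s_i\big)+O(\log R).
$$

*Deeper layers.* Let $p_t$ be the probability of type $t$ in layer $\ell$. Put $u_t=\mathbf 1_t/\sqrt{p_t}$ and $\bar\varphi_t(x)=\mathbb E[\varphi_\ell(x)\mid t]$. Let $\Pi$ project onto the span of the orthonormal vectors $u_t$. Give type $i$ of layer $\ell+1$ the weights

$$
w\sim\mathcal N(\mu_i,\ \Pi^\perp+R^{-2}\Pi),\qquad
\mu_i=\rho_\ell^{-1/2}\sum_{t\text{ active}}m^{\ell+1}_{it}u_t+\frac{b_i^{\ell+1}}{\sqrt\eta\,d_\ell}\,u_* .
$$

The last term is omitted if $B_{\ell+1}=\{0\}$. Convexity gives

$$\kappa_{\ell+1}\le\frac R2\sum_i\nu_i^{\ell+1}|m_i^{\ell+1}|^2+O(\log R).$$

Given type $i$, the preactivation $h(x)$ is Gaussian, with mean and variance

$$
\sum_{t\text{ active}}m^{\ell+1}_{it}\sqrt{\nu_t^\ell}\,\bar\varphi_t(x)+b_i^{\ell+1}\frac{\bar\varphi_*(x)}{d_\ell},\qquad
\sum_tp_t\big[\operatorname{Var}(\varphi_\ell(x)\mid t)+R^{-2}\bar\varphi_t(x)^2\big]. \tag{13}
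$$

*Readout.* Define $a$ by the formula for $\mu_i$, using $(v,b)$ and $\ell=L$. Then $\gamma_0^2|a|^2=R|v|^2+O(\gamma_0^2)=R|v|^2+o(R)$.

*Convergence.* Let $\xi$ denote the leading coordinates of $x$ used by $\theta$. By (13), the conditional means and standard deviations are deterministic functions of $(\xi,|x|/\sqrt D)$, and do not depend on the rest of the sample. By induction they are bounded by $C(1+|\xi|+|x|/\sqrt D)$.

Let $D\to\infty$ with $\xi$ fixed and $|x|/\sqrt D\to1$. Again by induction, $\bar\varphi_*\to d_\ell$, the variance in (13) tends to $\tilde\sigma_\ell^2$, and the means tend to the preactivations of $\tilde f_\theta$ or to the idle biases. Uniform integrability gives $\|a\cdot\varphi_L-\tilde f_\theta\|_{L^2}\to0$.

By Markov's inequality and the law of large numbers, the training loss of $a\cdot\varphi_L$ converges in probability to the population loss of $\tilde f_\theta$. Using this $a$ in (7) proves the proposition. ∎

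## Appendix D. Proofs of the main results

### D.1 Theorem 1

The prior configuration with $a=0$ shows that $S_\star\le CR$ with high probability. So Proposition 8 applies to every optimal configuration, and its training loss is bounded.

Each layer of a limit network is $\sqrt{2\mathcal C}$-Lipschitz, so $f_\theta$ is $(2\mathcal C)^{(L+1)/2}$-Lipschitz. The bounded training loss and Lemma 7(a) bound $|f_\theta(0)|$ by a constant depending on $j$. For fixed $U$, the vector $U^\top x$ consists of $z$ and independent standard Gaussians. Lemma 7(b) therefore gives

$$
\big|\mathcal L_{\rm tr}^{1/2}-\mathcal L(\theta)^{1/2}\big|+\big|\mathcal L_{\rm te}^{1/2}-\mathcal L(\theta)^{1/2}\big|\le C\sqrt\delta . \tag{14}
$$

By (7),

$$S/R\ge\mathcal C(\theta)+\omega\mathcal L(\theta)-C\sqrt\delta\ge\mathcal E(\omega)-C\sqrt\delta.$$

Proposition 9 gives the matching upper bound. Since $\delta$ is arbitrary, this proves part 1 and the first claim of part 2.

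Suppose that $\theta$ minimizes (5) within $\eta$. Using it as a competitor at $\omega\pm t$, for $0<t<\omega$, gives

$$
\frac{\mathcal E(\omega+t)-\mathcal E(\omega)-\eta}{t}\le\mathcal L(\theta)\le\frac{\mathcal E(\omega)-\mathcal E(\omega-t)+\eta}{t}. \tag{15}
$$

Let $\eta\to0$ and then $t\to0$. With (14), this completes part 2.

For part 3, statement (I$_\ell$) gives

$$\lambda_i^\ell\le2\|g_\ell\|_{\rm op}^2+2\|e_\ell\|_{\rm HS}^2/i,$$

which is the upper bound.

For the lower bound, put $N_\ell=(\lambda_1^\ell/\rho_\ell)^{1/2}$. A 1-Lipschitz function does not increase empirical variance, so (10) and (12) give $N_{\ell+1}\le CN_\ell+C\sqrt\delta$. Also $\|Qf\|\le CN_L$. If $\mathcal E'(\omega-)<\frac12\operatorname{Var}y$, then part 2 bounds $\|Qf\|$ away from zero. Choosing $\delta$ small bounds every $N_\ell$ away from zero.

Finally, if $B_{L+1}=\{0\}$, then $c_\ell=0$ and $A_\ell$ is an isometry for every $\ell$. Hence $\|\varphi_\ell\|_{\rm op}^2\le C\rho_\ell$, and (II$_\ell$) gives $\|\Phi^\ell/\rho_\ell-K^\ell\|_{\rm op}\le C\sqrt\delta\,n$. ∎

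### D.2 Corollary 2

All biases are free, and $\sigma_\ell=0$ for $\ell\ge1$. The extra Gaussian inputs can be frozen at a value where the conditional loss is at most its average. They are then absorbed into the biases, without increasing the cost.

A smoothed first-layer neuron is an average of plain ReLU neurons with shifted biases. Approximate this average uniformly by a finite one with probabilities $p_t$. Give the new neurons masses $\nu p_t$, and multiply their outgoing weights by $\sqrt{p_t}$. The quadratic costs are unchanged, and the nonnegative penalty on $s$ is dropped. By homogeneity, all masses can be absorbed into the weights and biases. So (5) is at least the right side of (6).

Conversely, replace a plain first-layer neuron $(W_i,b_i)$ by $(\nu,m,b,s)=(t^{-2},tW_i,tb_i,1)$. This has the same cost and converges uniformly to the plain neuron as $t\to\infty$. ∎

### D.3 Theorem 3

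*Realizing a ReLU network.* Fix $D$ and the sample. Consider a finite bias-free ReLU network on $\varphi_0$, with hidden weights $\tilde W^\ell$, readout $\tilde a$ and output $\tilde f$. We claim that

$$
S_\star\le\frac12\sum_{\ell\le L}\|\tilde W^\ell\|_F^2+\frac{\gamma_0^2}2|\tilde a|^2+R\omega_D\mathcal L_{\rm tr}(\tilde f). \tag{16}
$$

Give neuron $i$ of layer $\ell$ a type of probability $p$ and weights $\mathcal N(p^{-1/2}\sum_t\tilde W^\ell_{it}u_t,\ I)$. Here the $u_t$ are the normalized type indicators of the previous layer, or the coordinate vectors if $\ell=1$. The remaining probability goes to the prior. Then

$$\kappa_\ell\le\tfrac12\|\tilde W^\ell\|_F^2,\qquad |\varphi_\ell(x)|^2\le(1+\|\tilde W^\ell\|_F^2)\,|\varphi_{\ell-1}(x)|^2.$$

By homogeneity, $u_i\cdot\varphi_\ell(x)$ differs from $\phi(\sum_t\tilde W^\ell_{it}\,u_t\cdot\varphi_{\ell-1}(x))$ by at most $\sqrt p\,|\varphi_{\ell-1}(x)|$. Take $a=\sum_i\tilde a_iu_i$ in (7) and let $p\to0$. This proves (16).

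*Upper bound.* By Corollary 2, there is a sequence of plain ReLU networks with cost at most $\mathcal E(\infty)+o(1)$ and loss tending to zero. Along a subsequence their outputs converge to $y$ almost surely, and hence almost surely at every training example.

Let $M=1+\max_\mu(|z_\mu|+|y_\mu|)$, so that $M^2=O(\log P)$ with high probability. We can assume that all bias vectors have norm $O(M)$. Indeed, suppose that the inputs to a layer have norm at most $M'$ on the training set, and clip each bias to $[-M'|W_i|,M'|W_i|]$. On the training set this changes each neuron by a constant, which the next biases absorb. The outputs then have norm at most $2M'\|W\|_F$. Induction bounds the hidden biases, and the fit to the labels bounds the output bias.

Now add to each hidden layer one neuron with constant output 1, which is possible because $\iota>0$. Use these neurons and the constant input coordinate to implement the biases. Multiply the hidden weights by $\sqrt R$, the biases of layer $\ell$ by $\sqrt{\rho_\ell}$, and the readout weights by $\rho_L^{-1/2}$.

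The result is a bias-free network on $\varphi_0$ with the same training outputs. The first two terms of (16) sum to

$$R\,\mathcal C+O(1+\gamma_0^2M^2)=R\,\mathcal C+o(R),$$

uniformly along the sequence. Passing to the limit along the sequence, at fixed $D$, gives $S_\star\le R\,\mathcal E(\infty)+o(R)$.

*Lower bound and test loss.* Optimal configurations now satisfy the hypothesis of Proposition 8, and $\mathcal L_{\rm tr}\le C/\omega_D\to0$. That proposition and (14) give a limit network with

$$\mathcal C(\theta)\le S/R+C\delta,\qquad \mathcal L(\theta)+\mathcal L_{\rm te}\le C\delta.$$

So $S/R\ge\mathcal E(\omega)-C(1+\omega)\delta$ for every $\omega$. Letting $\delta\to0$ and then $\omega\to\infty$ completes the proof. ∎

### D.4 Corollary 4

Compare $\theta$ with the network obtained by setting all $m_i^1=0$ and $s_i=1$. The latter computes a constant in $B_{L+1}$. The two first layers differ by at most $C\sqrt{\mathcal C}$ in $L^2$, and each later layer is $\sqrt{2\mathcal C}$-Lipschitz. So $f_\theta$ is within $C\mathcal C^{(L+1)/2}$ of an admissible constant, and

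$$
\mathcal L_0-\mathcal L(\theta)\le C\,\mathcal C(\theta)^{(L+1)/2}.
$$

Any network with $\mathcal C+\omega\mathcal L<\omega\mathcal L_0$ therefore satisfies

$$
0<\mathcal C<\omega\mathcal L_0,\qquad 1<C\omega\,\mathcal C^{(L-1)/2}. \tag{17}
$$

These inequalities are incompatible for small $\omega$, so $\mathcal E(\omega)=\omega\mathcal L_0$ there. The ratio $\mathcal E(\omega)/\omega$ is nonincreasing and tends to $\inf_\theta\mathcal L(\theta)<\mathcal L_0$. This defines $\omega_c$. For $\omega>\omega_c$, concavity gives $\mathcal E'(\omega\pm)\le\mathcal E(\omega)/\omega<\mathcal L_0$.

*Part 1.* Given two networks with $L=1$, take the union of their neurons, halve the masses, divide the readout weights by $\sqrt2$, and average the output biases. This averages both the functions and the costs. Hence two $\eta$-minimizers satisfy $\frac\omega8\|f_{\theta_1}-f_{\theta_2}\|_{L^2}^2\le\eta$. Near-minimizers at $\omega\pm t$ are near-minimizers at $\omega$ as $t\to0$, so their losses have the same limit. By (15), the one-sided derivatives agree. A differentiable concave function has a continuous derivative.

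*Part 2.* For $L\ge2$ and $\omega>\omega_c$, near-minimizers satisfy (17). Hence

$$
\mathcal L\le\mathcal L_0-\mathcal C/\omega\le\mathcal L_0-\omega^{-1}(C\omega)^{-2/(L-1)}.
$$

By (15), the same bound holds for $\mathcal E'(\omega+)$. Let $\omega$ decrease to $\omega_c$.

*Part 3.* By concavity, $\mathcal E'(\omega\pm)\to\inf_\theta\mathcal L(\theta)$. It suffices to approximate $\mathbb E[y\mid z]$ in $L^2$.

Since $\phi_1$ is Lipschitz and not affine, some difference $\phi_1(\cdot+t)-\phi_1$ is bounded and nonconstant. One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure on $\mathbb R^k$ [17]. So the first layer can supply the approximation.

Each later layer can transmit it. Choose a point $b$ where $\phi_{\sigma_{\ell-1}}$ has a nonzero derivative. For any $u\in L^2$, dominated convergence gives

$$
\frac{\phi_{\sigma_{\ell-1}}(b+\eta u)-\phi_{\sigma_{\ell-1}}(b)}{\eta\,\phi'_{\sigma_{\ell-1}}(b)}\to u\quad\text{in }L^2\text{ as }\eta\to0 .
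$$

Thus $\inf_\theta\mathcal L(\theta)$ is the Bayes loss. ∎
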